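# Hölder stability of lossless convexification for state constrained linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies optimal control problems with linear dynamics, a non-convex bound on the control magnitude, a positive running cost, and closed convex constraints on the state and control. Existing lossless convexification theorems describe exact optimizers of the convex relaxation. Here an error bound is proved for all of its feasible solutions with bounded horizon. The constrained system is assumed to be strongly controllable with index $\nu$, and the problem is either time-invariant with free final time or subject to invariance and transversality conditions. A solution with excess cost $\varepsilon$ then misses the non-convex bound by $\sigma$ or more for a total time $O(\varepsilon^{1/N}/\sigma)$, where $N=2^{\nu-1}$. If the only convex constraint confines the state to a controlled invariant subspace, then $N=\nu$ suffices, and this is best possible for every such system with $\nu\ge2$. For general convex constraints, a bound uniform in the boundary conditions requires $N$ to grow exponentially with $\nu$.

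*Keywords:* Optimal control theory; State constraints; Lossless convexification; Error bounds

## 1. Introduction

This paper develops a quantitative form of lossless convexification for linear systems with active state constraints. Its main contribution is to show that, under strong controllability, the violation of the non-convex constraint by a relaxed solution is bounded by an explicit power of its excess cost.

Lossless convexification replaces a non-convex control constraint by a convex one and proves that optimizers of the new problem solve the old one. It was introduced for planetary landing (Açıkmeşe & Ploen, 2007) and extended to general linear systems (Açıkmeşe & Blackmore, 2011). The closest work is that of Harris and Açıkmeşe (2014), who treat a state confined to a subspace together with linear control constraints. They identify strong controllability as the relevant hypothesis, and the relaxation and two-part criterion used here come from their paper. Their proof assumes piecewise continuous controls and uses a maximum principle that requires independent gradients of the active constraints.

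Later work has widened the class of problems. It covers fixed final times (Kunhippurayil, Harris, & Jansson, 2021), further uses of strong observability (Kunhippurayil & Harris, 2022; Woodford & Harris, 2022), and general non-convex control sets with convex state constraints (Yang & Liu, 2024; Yang, Wen, Yang, Zhao, & Huang, 2025). Malyuta et al. (2022) give a survey. Without state constraints, Luo, Echigo, and Açıkmeşe (2024) bound the number of nodes at which the optimizer of a perturbed discrete problem is inadmissible.

These theorems concern exact optimizers. A computed solution is suboptimal because the control is parameterized, the solver stops early, and the final time comes from a line search. Exactness alone gives no rate for how inadmissible such a solution can be. Without state constraints, related estimates are known: power-type convexity of reachable sets (Colombo & Nguyen, 2013) and Hölder stability of bang-bang controls (Quincampoix & Veliov, 2013). They rest on the order of vanishing of a smooth switching function. Active state constraints can make that function discontinuous and the multipliers degenerate.

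The present paper proves three things.

1. Under an extension of the criterion of Harris and Açıkmeşe to closed convex constraints, an error bound holds with exponent $1/2^{\nu-1}$. Controls need only be measurable, and no rank or Slater condition is imposed on the constraints. Losslessness is the case of zero excess cost.
2. The exponent improves to $1/\nu$ for a class that includes pure subspace constraints. For every controlled invariant subspace with $\nu\ge2$, this exponent is optimal.
3. An exponential loss cannot be avoided for general convex constraints if the constant is uniform in the boundary conditions.

To our knowledge, no error bound of this kind was previously available with active state constraints. The proof replaces the maximum principle by an approximate version whose adjoint is absolutely continuous.

Section 2 states the problem and the results. Section 3 collects facts about linear systems, and Section 4 derives the approximate maximum principle. The error bound is proved in Section 5 and applied in Section 6. The examples in Sections 7 and 8 establish the lower bounds.

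The notation is as follows: $|\cdot|$ is the Euclidean norm or Lebesgue measure; $\operatorname{Var}$ is total variation; $\operatorname{lin}\mathcal Z=\{z:\mathcal Z+z=\mathcal Z\}$ is the lineality space of a closed convex set; $a\lesssim a'$ means that $a$ is at most a constant times $a'$; and $c$ denotes a small positive constant that may change between occurrences. Unless stated otherwise, constants have the same dependence as $M$ in Theorem 2.

## 2. Problem formulation

The non-convex problem is

**P0**
$$\begin{aligned}
\min\quad&J=m(t_f,x(t_f))+\int_0^{t_f}\ell(\kappa(u(t)))\,dt\\
\text{subj. to}\quad&\dot x=Ax+Bu+w(t),\quad x(0)=x_0,\\
&0<\rho_1\le\kappa(u)\le\rho_2,\quad (x,u)\in\mathcal Z,\quad b(t_f,x(t_f))=0.
\end{aligned}$$

Here $x(t)\in\mathbb R^{d_x}$, $u(t)\in\mathbb R^{d_u}$, and $t_f>0$ is a decision variable. Pointwise constraints hold almost everywhere. The standing assumptions are:

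(i) The controls are measurable, and $w$ is measurable and locally bounded.

(ii) The function $\kappa:\mathbb R^{d_u}\to[0,\infty)$ is convex, and $\{\kappa\le\rho_2\}$ is bounded.

(iii) The function $\ell:\mathbb R\to\mathbb R$ is convex, and it is positive on $[\rho_1,\rho_2]$.

(iv) The set $\mathcal Z$ is nonempty, closed, and convex.

The relaxation is

**P1**
$$\begin{aligned}
\min\quad&J=m(t_f,x(t_f))+\int_0^{t_f}\ell(\Gamma(t))\,dt\\
\text{subj. to}\quad&\dot x=Ax+Bu+w(t),\quad x(0)=x_0,\\
&\rho_1\le\Gamma\le\rho_2,\quad\kappa(u)\le\Gamma,\quad (x,u)\in\mathcal Z,\quad b(t_f,x(t_f))=0.
\end{aligned}$$

Its infimum is denoted $J^*$.

Let $\mathcal L=\operatorname{lin}\mathcal Z$. Let $\mathcal X$ be the span of the differences $x-x'$ with $(x,u),(x',u')\in\mathcal Z$. Define increasing subspaces by
$$\mathcal T_0=\{0\},\qquad \mathcal T_{k+1}=\{A\xi+Bv:(\xi,v)\in\mathcal L,\ \xi\in\mathcal T_k\}.\tag{1}$$
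The *index* $\nu$ is the least $k\ge1$ with $\mathcal X\subset\mathcal T_k$, and $\nu=\infty$ if there is none. It is found in at most $d_x$ steps of linear algebra.

**Criterion 1.** *The index $\nu$ is finite, and one of the following holds.*

*(i) The input $w$ is constant, $b$ does not depend on $t_f$, and $m$ is nondecreasing in $t_f$.*

*(ii) $\mathcal Z=\mathcal X\times\mathcal U$ with $A\mathcal X\subset\mathcal X$, the functions $m$ and $b$ are affine, and some $(\theta,\xi)\in\mathbb R\times\mathcal X$ satisfies*
$$\theta\,\partial_tb+(\partial_xb)\xi=0,\qquad \theta\,\partial_tm+\partial_xm\cdot\xi+\theta\,\ell(\Gamma)\le-1\quad\forall\,\Gamma\in[\rho_1,\rho_2].\tag{2}$$
*If $\theta>0$, it is also required that for almost every $t$ some $u\in\mathcal U$ satisfies $\kappa(u)\le\rho_2$ and $Bu+w(t)\in\mathcal X$.*

Part (i) contains all time-invariant problems with free final time and finite index. Condition (2) is the transversality condition of Harris and Açıkmeşe (2014), restricted to $\mathcal X$ and required for every possible value of the running cost.

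Call $\mathcal Z$ *simple* if $\mathcal Z=\mathcal P\times\mathcal U$, $\ \mathcal T_{\nu-1}\cap\mathcal X\subset\operatorname{lin}\mathcal P$, and either $\mathcal U=\mathbb R^{d_u}$ or $A\mathcal X\subset\mathcal X$. A pure subspace constraint is simple, and so is the set in Criterion 1(ii).

Let $\rho$ be the largest minimizer of $\ell$ on $[\rho_1,\rho_2]$, and put
$$S_\sigma=\{t\in[0,t_f]:\kappa(u(t))\le\rho-\sigma\}.$$
Since $\rho\ge\rho_1$, this set contains all times at which the lower bound in P0 is missed by at least $\sigma$.

**Theorem 2.** *Suppose that Criterion 1 holds, and let $R>0$. Put $N=\nu$ if $\mathcal Z$ is simple and $N=2^{\nu-1}$ otherwise. There is a constant $M$ such that every feasible solution of P1 with $t_f\le R$ and $|x_0|\le R$ satisfies*
$$\sigma\,|S_\sigma|\le M\,(J-J^*)^{1/N}\qquad\forall\,\sigma>0.\tag{3}$$
*The constant depends only on $A,B,w,\mathcal Z,\kappa,\ell,\rho_1,\rho_2,R$ and, in case (ii), on $(\theta,\xi)$. In particular, every optimizer of P1 solves P0.*

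The second theorem limits how far the exponents can be improved. A minimum time problem means $m=0$, $\ell=1$, constant $w$, and affine $b$ independent of $t_f$.

**Theorem 3.** *(a) Let $\mathcal Z=\mathcal X\times\mathbb R^{d_u}$ with $A\mathcal X\subset\mathcal X+\operatorname{im}B$, and let $\kappa=|\cdot|$. If $2\le\nu<\infty$, there is a minimum time problem with these data for which (3) fails for every $N<\nu$ and every $M$. If $\nu=\infty$, there is one in which an optimizer of P1 is infeasible for P0.*

*(b) For each $\nu\ge4$ there is a sequence of minimum time problems of index $\nu$, differing only in their end points, with the following property. The initial states are bounded, and no common $M$ satisfies (3) if $N<1+2(3/2)^{\nu-3}$.*

## 3. Useful results from linear system theory

This section relates the index to strong controllability, removes redundant state directions, and proves an estimate for triangular systems.

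Recursion (1) is the standard algorithm for the strongly controllable, or strongly reachable, subspace (Trentelman, Stoorvogel, & Hautus, 2001, Chapter 8). Harris and Açıkmeşe take $\mathcal Z=\mathcal X\times\{Cu\le d\}$, so that $\mathcal L=\mathcal X\times\ker C$. They require matrices $F,G$ with $(A+BF)\mathcal X\subset\mathcal X$ and $\operatorname{im}BG\subset\mathcal X$ for which
$$\mathcal S_0=\{0\},\qquad\mathcal S_{k+1}=\{(A+BF)\xi+BGv:\xi\in\mathcal S_k,\ C(F\xi+Gv)=0\}$$
reaches $\mathcal X$. By induction $\mathcal S_k\subset\mathcal T_k\cap\mathcal X$. Their hypothesis therefore implies $\nu<\infty$.

An *arc* is a pair $z=(x,u)$, on a compact interval of positive length, that satisfies the differential equation, $z\in\mathcal Z$, and $\kappa(u)\le\rho_2$. For constant $w$, write $f(z)=Ax+Bu+w$.

**Lemma 4.** *Let $w$ be constant, let $\nu<\infty$, and suppose that an arc exists. There is a closed convex set $\mathcal Z'$ containing almost all values of every arc, whose associated spaces satisfy $\mathcal X'\subset\mathcal X$ and*
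$$\mathcal Z'=\{z\in\mathcal Z:f(z)\in\mathcal X'\},\quad
\mathcal L'=\{(\xi,v)\in\mathcal L:A\xi+Bv\in\mathcal X'\},\quad
\mathcal T_k'=\mathcal T_k\cap\mathcal X'.$$
*If $\mathcal Z$ is simple, there is a linear map $F$ on $\mathcal X'$ such that $A_F=A+BF$ maps $\mathcal X'$ into itself and $(\xi,F\xi)\in\mathcal L'$ for $\xi\in\mathcal T'_{\nu-1}$. Moreover, either $F=0$ or $\mathcal U=\mathbb R^{d_u}$, and*
$$\mathcal T'_{k+1}=\mathcal T'_1+A_F\mathcal T'_k\qquad(k<\nu).\tag{4}$$

**Proof.** Put $\mathcal Z_0=\mathcal Z$ and $\mathcal Z_{j+1}=\{z\in\mathcal Z_j:f(z)\in\mathcal X_j\}$, where $\mathcal X_j$ and $\mathcal L_j$ are associated with $\mathcal Z_j$. An arc in $\mathcal Z_j$ has $\dot x\in\mathcal X_j$, so it lies in $\mathcal Z_{j+1}$. Lineality spaces intersect when closed convex sets do. Hence $\mathcal L_{j+1}=\{(\xi,v)\in\mathcal L_j:A\xi+Bv\in\mathcal X_j\}$.

An element of the $k$th space (1) for $\mathcal Z_j$ is the end of a chain $\xi_0=0$, $\xi_{i+1}=A\xi_i+Bv_i$, with $(\xi_i,v_i)\in\mathcal L_j$. The points $\xi_0,\dots,\xi_{k-1}$ automatically lie in $\mathcal X_j$. The chain is thus a chain for $\mathcal Z_{j+1}$ exactly when $\xi_k\in\mathcal X_j$. The spaces $\mathcal X_j$ decrease. Stop when $\mathcal X_{j+1}=\mathcal X_j$, and take $\mathcal Z'=\mathcal Z_{j+1}$.

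Now let $\mathcal Z$ be simple. If $A\mathcal X\subset\mathcal X$, the condition $f\in\mathcal X$ restricts only $u$. Then $\mathcal X'=\mathcal X$, and $F=0$ works. Otherwise $\mathcal L=\operatorname{lin}\mathcal P\times\mathbb R^{d_u}$. Taking differences of points of $\mathcal Z'$ shows that $A\mathcal X'\subset\mathcal X'+\operatorname{im}B$. Hence some $F$ satisfies $A_F\mathcal X'\subset\mathcal X'$, and it works because $\mathcal T'_{\nu-1}\subset\operatorname{lin}\mathcal P$. Eq. (4) follows from $(\xi,v)=(\xi,F\xi)+(0,v-F\xi)$. □

**Lemma 5.** *Let $\hat A$ act on a Euclidean space $\mathcal V_\nu$, and let $\{0\}=\mathcal V_0\subset\dots\subset\mathcal V_\nu$ satisfy $\mathcal V_{k+1}=\mathcal V_1+\hat A\mathcal V_k$ for $k<\nu$. Let $\Pi_k$ be the orthogonal projection on $\mathcal V_k$, and write $p_k=(\Pi_k-\Pi_{k-1})p$. There are injective linear maps $H_k$ such that*
$$|(\hat A^Tp)_k-H_kp_{k+1}|\lesssim|\Pi_kp|\qquad(1\le k<\nu).$$

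**Proof.** Since $\hat A\mathcal V_k\subset\mathcal V_{k+1}$, the block $(\hat A^Tp)_k$ depends only on $\Pi_{k+1}p$. Define $H_kq=(\hat A^Tq)_k$ for $q\in\mathcal V_{k+1}\cap\mathcal V_k^\perp$. Such a $q$ is orthogonal to $\mathcal V_1$ and $\hat A\mathcal V_{k-1}$. If $H_kq=0$, it is also orthogonal to $\hat A\mathcal V_k$, hence to $\mathcal V_{k+1}$, and so $q=0$. □

The next lemma adapts the classical induction for sublevel sets of van der Corput type (see Carbery, Christ, & Wright, 1999) to vector systems with measurable coefficients.

**Lemma 6.** *Let $q=(q_1,\dots,q_k)$ be absolutely continuous on an interval of length at most one, and put $Q_j=(q_1,\dots,q_j)$. Suppose that*
$$|\dot q_j+H_jq_{j+1}|\le K|Q_j|+r\qquad(j<k),\tag{5}$$
*where the $H_j$ are injective and $r\ge0$ is integrable. If $\sup|q_k|+\operatorname{Var}q_k\le K\lambda$, and $|q|\ge\lambda>0$ on a measurable set $D$, then*
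$$\lambda|D|^k\lesssim\int_D|q_1|+\int r .$$
*The constant depends only on $k$, $K$, and the $H_j$.*

**Proof.** *Step 1.* Assume only that (5) holds with $r=0$ and that $\operatorname{Var}Q_k\le K'\lambda$. We show, with a constant also depending on $K'$, that
$$\big|\{|Q_k|>\lambda,\ |q_1|\le\delta\}\big|\lesssim(\delta/\lambda)^{1/(k-1)}\qquad(0<\delta\le\lambda).\tag{6}$$
For $k=1$ the set is empty, and the right side is read as zero.

To pass from $k$ to $k+1$, fix a small $\beta>0$. We may assume $\delta\le\beta\lambda$. The times with $|Q_k|>\beta\lambda$ are handled by the induction hypothesis at level $\beta\lambda$.

For the remaining times, divide the interval into boundedly many pieces with $\operatorname{Var}Q_{k+1}\le\beta\lambda$. Consider a piece containing a time $t_0$ with $|Q_k(t_0)|\le\beta\lambda$ and $|Q_{k+1}(t_0)|>\lambda$. On this piece $|Q_k|\le2\beta\lambda$, and (5) gives
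$$\dot Q_k=a+O(\beta\lambda),\qquad a=(0,\dots,0,-H_kq_{k+1}(t_0)),\qquad|a|\gtrsim\lambda.$$
Choose $\beta$ so that $|\dot Q_k-a|\le|a|/2$. For each $\mu>0$, the times in the piece with $|Q_k|\le\mu$ then lie in an interval of length at most $4\mu/|a|$, on which $\operatorname{Var}Q_k\le6\mu$.

Put $\mu_i=2^i\lambda(\delta/\lambda)^{1/k}\ge\delta$. The times with $|Q_k|\le\mu_0$ have measure $\lesssim(\delta/\lambda)^{1/k}$. By the induction hypothesis with $K'=12$, those with $\mu_i<|Q_k|\le\mu_{i+1}$ and $|q_1|\le\delta$ have measure
$$\lesssim(\delta/\mu_i)^{1/(k-1)}=2^{-i/(k-1)}(\delta/\lambda)^{1/k}.$$
There are no such times if $k=1$. Summing over $i$ proves (6).

*Step 2.* The lemma is immediate if $k=1$ or $|D|=0$. Otherwise, note that (6) extends to all $\delta\ge0$. Put $\lambda'=\inf_D|q|\ge\lambda$. If $\int r\ge c\lambda'$, there is nothing to prove, so assume the opposite.

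Write $\dot q_j+H_jq_{j+1}=M_j(t)Q_j+r_j$ with measurable $M_j,r_j$ such that $\|M_j\|\le K$ and $|r_j|\le r$. Let $\tilde q$ solve these equations with $r_j=0$, the same initial values, and $\tilde q_k=q_k$. Gronwall's inequality gives
$$\sup|q|\lesssim\lambda',\qquad\sup|\tilde q-q|\lesssim\int r,\qquad\operatorname{Var}\tilde q\lesssim\lambda'.$$
For small $c$ we have $|\tilde q|>\lambda'/2$ on $D$. By Chebyshev's inequality, $|\tilde q_1|\lesssim|D|^{-1}\int_D|q_1|+\int r$ on at least half of $D$. Applying (6) to $\tilde q$ yields
$$\lambda'|D|^{k-1}\lesssim|D|^{-1}\int_D|q_1|+\int r.$$
Multiplying by $|D|\le1$ completes the proof. □

## 4. An approximate maximum principle

This section shows that an arc that cannot be shortened profitably satisfies a maximum condition up to a small integral error.

First eliminate $\Gamma$. For a given $u$, a cheapest choice is $\Gamma=\max\{\rho,\kappa(u)\}$. The running cost becomes
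$$g(u)=\ell(\max\{\rho,\kappa(u)\}).$$
On $\{\kappa\le\rho_2\}$, this function is convex and at least $\ell_0:=\ell(\rho)>0$, with equality when $\kappa(u)\le\rho$. It suffices to prove (3) for $\sigma\le1$, since $S_\sigma$ decreases with $\sigma$ and is empty for $\sigma>\rho_2$.

From here through Lemma 12, assume Criterion 1(i). Pass to the set in Lemma 4 and drop the primes, so that $f(\mathcal Z)\subset\mathcal X=\mathcal T_\nu$. The number $\nu$ and the word "simple" still refer to the original set.

Choose $R_1$ such that every arc with $|x(0)|\le R$ and duration at most $R$ satisfies $|x|\le R_1-1$. The arcs to be shortened are of this kind. Put
$$\Omega=\{(x,u)\in\mathcal Z:|x|\le R_1,\ \kappa(u)\le\rho_2\}.$$
We may assume that some point of $\mathcal Z$ satisfies both inequalities strictly, since otherwise every $S_\sigma$ is null. Then $\Omega$ and $\mathcal Z$ have the same affine hull. The state projection of $\Omega$ therefore contains a ball $\{\hat x+\xi:\xi\in\mathcal X,\ |\xi|\le r_0\}$ with $r_0>0$.

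A *multiplier* is a number $p_0\ge0$ together with an absolutely continuous function $p$ with values in $\mathcal X$. Define
$$\Lambda(t,z)=\dot p(t)\cdot x+p(t)\cdot f(z)-p_0g(u).$$
The *defect* of a function $z(\cdot)$ with values in $\Omega$ is
$$\gamma(t)=\max_\Omega\Lambda(t,\cdot)-\Lambda(t,z(t))\ge0.$$
Given $\eta>0$, let $z^\tau(t)=z(t)$ for $t<\tau$ and $z^\tau(t)=z(t+\eta)$ for $t\ge\tau$.

**Lemma 7.** *Let $z$ be an arc on $[0,t_f]$, let $J_r=\int g(u)$, and let $0<\eta<t_f$. Suppose that no arc of duration $T=t_f-\eta$ has the same end states and running cost at most $J_r-\ell_0\eta/2$. Then there are $\tau\in[0,T]$ and a multiplier on $[0,T]$ such that $|p|\ge1$, $p_0\lesssim1$, and the defect of $z^\tau$ satisfies $\int\gamma\lesssim\eta$.*

**Proof.** Let $\zeta=(\xi,v)$ range over the measurable functions from $[0,T]$ to $\Omega$. Consider the points
$$\Big(\xi(\cdot)-x(0)-\int_0^{\cdot}f(\zeta),\ \ x(0)+\int_0^Tf(\zeta)-x(t_f),\ \ a\Big),\qquad a\ge\int_0^Tg(v),$$
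in $L^2([0,T];\mathcal X)\times\mathcal X\times\mathbb R$. They form a convex set. It is closed because the functions $\zeta$ form a weakly compact subset of $L^2$ and $\int g$ is weakly lower semicontinuous. By hypothesis it omits $(0,0,J_r-\ell_0\eta/2)$.

Choose a functional $(q,\pi,-p_0)$ that is strictly smaller on the set than at this point. Then $p_0\ge0$, since $a$ is unbounded above. Put $p(t)=\pi-\int_t^Tq$. Choose $\zeta(t)$ to maximize $\Lambda(t,\cdot)$ on $\Omega$, which can be done measurably (Rockafellar & Wets, 1998, Theorem 14.37). Integration by parts turns the separation inequality into
$$\int_0^T\max_\Omega\Lambda\,dt<p(T)\cdot x(t_f)-p(0)\cdot x(0)-p_0(J_r-\ell_0\eta/2).$$
For every $\tau\in[0,T]$, the differential equation gives
$$\begin{aligned}\int_0^T\Lambda(t,z^\tau)\,dt={}&p(T)\cdot x(t_f)-p(0)\cdot x(0)-p(\tau)\cdot\big(x(\tau+\eta)-x(\tau)\big)\\&-p_0\Big(J_r-\int_\tau^{\tau+\eta}g(u)\Big).\end{aligned}$$
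Subtract, and use $g\ge\ell_0$. The defect of $z^\tau$ satisfies
$$\int_0^T\gamma+\tfrac12p_0\ell_0\eta<p(\tau)\cdot\big(x(\tau+\eta)-x(\tau)\big)\lesssim\eta\,|p(\tau)|.$$
Thus $p$ never vanishes. Scale the multiplier so that $\min|p|=1$, and choose $\tau$ where the minimum is attained. □

**Lemma 8.** *Assume in addition that $\eta\le|S_\sigma|/2$, and fix $N\ge1$. There are a time-shifted piece of $z$ on an interval $I$ with $|I|\le1$, a multiplier on $I$, and a set $E\subset I$ of positive measure such that*
$$\kappa(u)\le\rho-\sigma\ \text{ and }\ |p|\ge1\ \text{ on }E,\qquad\sup_I|p|+\operatorname{Var}_Ip\lesssim1,\tag{7}$$
$$|E|^{-N}\int_I\gamma\lesssim\eta\,|S_\sigma|^{-N}.\tag{8}$$

**Proof.** One of the two arcs forming $z^\tau$ carries at least a quarter of $S_\sigma$. Work on this arc. Testing the maximum on the ball about $\hat x$, and using $p_0\lesssim|p|$, gives
$$r_0|\dot p|\le\gamma+\dot p\cdot(x-\hat x)+O(|p|).$$
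Integrate by parts over $[t_1,t_2]$. Since $\int\gamma\lesssim1\le|p(t_1)|$,
$$\operatorname{Var}p\lesssim|p(t_1)|+|p(t_2)|+(t_2-t_1)\big(|p(t_1)|+\operatorname{Var}p\big).$$
Hence $\operatorname{Var}p\lesssim|p(t_1)|+|p(t_2)|$ whenever $t_2-t_1\le c$.

Choose an interval of length at most $c$ in which the set $S$ where $\kappa(u)\le\rho-\sigma$ has measure $\gtrsim|S_\sigma|$. Since $\sum_j2^{-j/N}<\infty$, for some $j\ge0$ the set
$$E=S\cap\{2^j\le|p|<2^{j+1}\}$$
has measure $\gtrsim2^{-j/N}|S_\sigma|$. Let $I$ be the smallest closed interval containing $E$, and divide the multiplier by $2^j$. Then (7) holds. Also $\int_I\gamma\lesssim2^{-j}\eta$, which gives (8). □

## 5. Proof of the error bound

This section proves Theorem 2. The strategy is to bound the defect from below whenever (7) holds. Comparison with (8) then shows that an arc with slack can be shortened.

In Lemmas 9–11, the arc and multiplier satisfy (7), and $\Pi_k$ is the orthogonal projection on $\mathcal T_k$. Put
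$$e(t)=\max\{\dot p(t)\cdot\xi+p(t)\cdot(A\xi+Bv):(\xi,v)\in\mathcal L,\ |(\xi,v)|\le1\}.$$
The defect controls $e$ directly on $E$, but $E$ need not contain an interval. The next lemma controls $e$ on a whole interval by redistributing the slack through a change of time.

**Lemma 9.** *If $I'\subset I$ is a closed interval and $D\subset E\cap I'$ has positive measure, then*
$$\frac{\sigma}{|I'|}\int_{I'}e\lesssim\operatorname{Var}_{I'}p+\frac1{|D|}\int_{I'}\gamma.$$

**Proof.** Put $V=\operatorname{Var}_{I'}p$ and $\alpha=|D|/(2|I'|)$. Let $\phi$ be the increasing map of $I'$ onto itself with
$$(1-\alpha)\dot\phi=1-\tfrac12\mathbf 1_D.$$
It is bi-Lipschitz, and $|\phi(s)-s|\le|D|$.

Let $\bar z=(\bar x,\bar u)$ be the mean of $z$ over $D$. By convexity, $\bar z\in\mathcal Z$, $|\bar x|\le R_1-1$, and $\kappa(\bar u)\le\rho-\sigma$. Adding to $\bar z$ an element of $\mathcal L$ of norm at most $c\sigma$ keeps it in $\Omega$ and leaves $g=\ell_0$. Therefore
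$$\max_\Omega\Lambda(t,\cdot)\ge(1-\alpha)\Lambda\big(t,z(\phi^{-1}(t))\big)+\alpha\Lambda(t,\bar z)+c\alpha\sigma e(t).$$
It follows that $c\alpha\sigma\int_{I'}e\le\int_{I'}\gamma+\Delta$, where
$$\Delta=\int_{I'}\Big[\Lambda(t,z(t))-(1-\alpha)\Lambda\big(t,z(\phi^{-1}(t))\big)-\alpha\Lambda(t,\bar z)\Big]dt.$$
It remains to show that $\Delta\lesssim|D|V$. We treat the three terms of $\Lambda$ separately.

The running cost terms cancel after the substitution $t=\phi(s)$, because $g(u)=g(\bar u)=\ell_0$ on $D$.

The terms containing $\dot p$ contribute $O(|D|V)$, because
$$|x(t)-(1-\alpha)x(\phi^{-1}(t))-\alpha\bar x|\lesssim|D|+\alpha|I'|\lesssim|D|.$$

With $\bar p$ the mean of $p$ over $I'$, the terms containing $f$ equal
$$\int_{I'}\big(p(s)-p(\phi(s))\big)\cdot\dot x(s)\big(1-\tfrac12\mathbf 1_D\big)ds+\frac12\int_D\big(p(s)-\bar p\big)\cdot\dot x(s)\,ds.$$
Fubini's theorem gives $\int_{I'}|p(s)-p(\phi(s))|\,ds\le2|D|V$. Also $|p-\bar p|\le V$. These terms are therefore $O(|D|V)$ as well. □

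**Lemma 10.** *Under (7), $(\sigma|E|)^{2^{\nu-1}}\lesssim\int_I\gamma$.*

**Proof.** For $\beta\in(0,1]$ put
$$\delta_\nu=\tfrac12,\qquad\delta_k=\beta\delta_{k+1}^2\quad(1\le k<\nu),\qquad\delta_0=0.$$
Since $\Pi_0p=0$ and $|\Pi_\nu p|\ge1$ on $E$, the sets
$$D_k=\{t\in E:|\Pi_kp|\le\delta_k,\ |\Pi_{k+1}p|>\delta_{k+1}\},\qquad0\le k<\nu,$$
cover $E$.

Fix $k$ and a constant $c_1\le1/2$. Divide $I$ into $O(1/(c_1\sigma\delta_{k+1}))$ pieces with $\operatorname{Var}p\le c_1\sigma\delta_{k+1}$. Let $D$ be the part of $D_k$ in one piece, and suppose $|D|>0$. Let $I'$ be the smallest closed interval containing $D$.

Some unit vector $\omega\in\mathcal T_{k+1}$ satisfies $p\cdot\omega\ge\delta_{k+1}/2$ throughout $I'$. Using a fixed linear right inverse in (1), write $\omega=A\xi+Bv$ with $(\xi,v)\in\mathcal L$, $\xi\in\mathcal T_k$, and $|(\xi,v)|\lesssim1$. Then
$$|\dot p\cdot\xi+p\cdot\omega|\lesssim e,$$
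and $|p\cdot\xi|\lesssim\delta_k$ at both ends of $I'$. Integrate, divide by $|I'|\ge|D|$, and apply Lemma 9:
$$\delta_{k+1}\lesssim\frac{\delta_k}{|D|}+c_1\delta_{k+1}+\frac1{\sigma|D|}\int_{I'}\gamma.$$
Fix $c_1$ so small that the middle term is absorbed. Then $\sigma|D|\lesssim(\sigma\delta_k+\int_{I'}\gamma)/\delta_{k+1}$. Summing over the pieces and over $k$ gives
$$\sigma|E|\lesssim\sum_{k<\nu}\Big(\frac{\delta_k}{\delta_{k+1}^2}+\frac1{\delta_{k+1}}\int_I\gamma\Big)\lesssim\beta+\frac1{\delta_1}\int_I\gamma.$$
Take $\beta=c\sigma|E|$ to obtain $\beta\delta_1\lesssim\int_I\gamma$. The recursion gives $\beta\delta_1=(\beta/2)^{2^{\nu-1}}$. □

**Lemma 11.** *Under (7), if the constraint set is simple, then $(\sigma|E|)^\nu\lesssim\int_I\gamma$.*

**Proof.** Take $F$ from Lemma 4, and use the blocks $p_k$ of Lemma 5 with $\hat A=A_F$ and $\mathcal V_k=\mathcal T_k$. On $E$, test the maximum at $z(t)+(0,v)$ with $(0,v)\in\mathcal L$ and $|v|\le c\sigma$. This gives
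$$\sigma|p_1|\lesssim\gamma\quad\text{on }E.\tag{9}$$

Divide $I$ into $O(1/\sigma)$ intervals of length at most $c\sigma$. On each such interval $I'$ with $|E\cap I'|>0$, we claim that
$$|\Pi_{\nu-1}(\dot p+A_F^Tp)|\lesssim(\gamma+|p_1|)/\sigma.\tag{10}$$
If $F=0$, this follows by testing at $z(t)+(\xi,0)$ with $\xi\in\mathcal T_{\nu-1}$ and $|\xi|\le1$.

Otherwise the reduced set is $\{(x,u):x\in\mathcal P,\ f(x,u)\in\mathcal X\}$. Choose $\tau\in E\cap I'$ with $z(\tau)\in\Omega$, and put
$$z^\circ(t)=\big(x(t),\ u(\tau)+F(x(t)-x(\tau))\big).$$
This point lies in $\mathcal Z$, since $f(z^\circ(t))=f(z(\tau))+A_F(x(t)-x(\tau))\in\mathcal X$. Its control satisfies $\kappa\le\rho-\sigma/2$ when $c$ is small, so its running cost is minimal. Moreover, $z^\circ(t)-z(t)=(0,v)$ with $v$ bounded and $Bv\in\mathcal T_1$. Hence $\Lambda(t,z^\circ(t))\ge\Lambda(t,z(t))-O(|p_1|)$. Testing at $z^\circ(t)+(\xi,F\xi)$ with $\xi\in\mathcal T_{\nu-1}$ and $|\xi|\le c\sigma$ proves (10).

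Let $t_1$ be the left end of $I'$, and put $q_j(s)=\sigma^{j-1}p_j(t_1+\sigma s)$. By Lemma 5 and (10), inequality (5) holds with $K\lesssim1$ and $r(s)\lesssim\gamma(t_1+\sigma s)$. By (7), Lemma 6 applies with $\lambda=\sigma^{\nu-1}$ to the rescaled set $E\cap I'$. Together with (9), it yields
$$\sigma^{\nu-1}\Big(\frac{|E\cap I'|}{\sigma}\Big)^\nu\lesssim\frac1{\sigma^2}\int_{I'}\gamma.$$
Thus $\sigma|E\cap I'|^\nu\lesssim\int_{I'}\gamma$. By Hölder's inequality,
$$|E|^\nu\lesssim\sigma^{1-\nu}\sum_{I'}|E\cap I'|^\nu\lesssim\sigma^{-\nu}\int_I\gamma.\qquad\square$$

**Lemma 12.** *Assume Criterion 1(i), and let $N$ be as in Theorem 2. Every arc with $|x(0)|\le R$, duration at most $R$, and $|S_\sigma|>0$ can be replaced by an arc with the same end states that is shorter by $\eta=c(\sigma|S_\sigma|)^N$ and cheaper by at least $\ell_0\eta/2$.*

**Proof.** For small $c$ we have $\eta\le|S_\sigma|/2$. If no replacement exists, Lemma 8 applies. Lemma 10 or 11 then gives
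$$\sigma^N\lesssim|E|^{-N}\int_I\gamma\lesssim\eta|S_\sigma|^{-N}=c\sigma^N.$$
The implied constants do not depend on this $c$, so this is impossible for small $c$. □

The next lemma treats the second part of the criterion. The spaces are again those of the original problem.

**Lemma 13.** *Assume Criterion 1(ii). Let an arc of duration $T\le R+1$ satisfy $\kappa(u)\le\rho-\sigma$ on a set $S$. Its final state can be displaced by any vector in $\mathcal X$ of norm at most $c\sigma|S|^\nu$, without changing its initial state, duration, or running cost.*

**Proof.** Put $\mathcal U_0=\{v\in\operatorname{lin}\mathcal U:Bv\in\mathcal X\}$ and $\hat A=A|_{\mathcal X}$. The spaces $\mathcal V_k=\mathcal T_k\cap\mathcal X$ satisfy $\mathcal V_1=B\mathcal U_0$ and $\mathcal V_{k+1}=\mathcal V_1+\hat A\mathcal V_k$.

Add to $u$ any measurable $v$ supported on $S$ with $v(t)\in\mathcal U_0$ and $|v(t)|\le c\sigma$. This preserves the constraints and the running cost. The resulting displacements form a compact convex subset of $\mathcal X$. Its support function at a unit vector $\pi\in\mathcal X$ is
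$$\gtrsim\sigma\int_S|p_1|,\qquad p(t)=e^{\hat A^T(T-t)}\pi.$$
Apply Lemmas 5 and 6 with $r=0$, on an interval of length at most one carrying a fixed fraction of $S$. They give $\int_S|p_1|\gtrsim|S|^\nu$. The set of displacements therefore contains the stated ball. □

**Proof of Theorem 2.** Replace $\Gamma$ by $\max\{\rho,\kappa(u)\}$, which does not increase the cost. Assume $|S_\sigma|>0$.

In case (i), the arc from Lemma 12 satisfies the terminal constraint and does not increase the terminal cost. Hence $J-J^*\ge\ell_0\eta/2$, which is (3).

In case (ii), let $\eta=c_2\sigma|S_\sigma|^\nu$, and change the horizon to $t_f+\eta\theta$. If $\theta\le0$, truncate the arc. If $\theta>0$, extend it with a measurable selection of the control values provided by the criterion. For small $c_2$, at least half of $S_\sigma$ remains. The final state moves within $\mathcal X$ by $O(\eta)$. After decreasing $c_2$, Lemma 13 allows it to be placed at $x(t_f)+\eta\xi$. By (2), the terminal constraint holds and the cost has fallen by at least $\eta$. Since $\sigma\le1$, this gives (3).

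Finally, let $J=J^*$. Then every $S_\sigma$ is null, so $\kappa(u)\ge\rho$ almost everywhere. Thus $(x,u)$ is feasible for P0, and $\ell(\kappa(u))=g(u)\le\ell(\Gamma)$. Its cost in P0 is at most $J^*$. Every feasible solution of P0 is feasible for P1 with $\Gamma=\kappa(u)$, so $(x,u)$ is optimal for P0. □

Because Lemma 12 preserves both end states, the index only needs to be finite locally.

**Corollary 14.** *Let $w,m,b$ be as in Criterion 1(i). Suppose that every point in the closure of the state projection of $\mathcal Z$ has a neighborhood over which $\mathcal Z$ coincides with a closed convex set of index at most $\nu$. Then the conclusions of Theorem 2 hold with $N=2^{\nu-1}$.*

**Proof.** Finitely many neighborhoods cover the relevant compact set of states. Velocities are bounded. Hence there is $h>0$ such that all solutions with $\kappa(u)\le\rho_2$ issuing from a given one of these states stay in a single neighborhood for time $h$. Choose a piece of the arc of duration at most $h$ carrying a fixed fraction of $S_\sigma$. Apply Lemma 12 to this piece with the local constraint set, and shift the rest of the arc in time. □

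For a polyhedral state constraint, this permits the index to be computed face by face.

## 6. Consequences for numerical solutions

Theorem 2 applies to any solution that is feasible for P1 in continuous time. If $J-J^*\le\varepsilon\le1/2$, integrating (3) over $\sigma$ bounds the total violation:
$$\int_0^{t_f}\big(\rho_1-\kappa(u)\big)_+dt\le\int_0^{\rho}\min\{R,\,M\varepsilon^{1/N}/\sigma\}\,d\sigma\lesssim\varepsilon^{1/N}\log(1/\varepsilon).$$

If the control is constant on intervals of length $\Delta t$, at most $M\varepsilon^{1/N}/(\sigma\Delta t)$ of them miss the lower bound by $\sigma$ or more. Upadhyay, Ganguly, and Chatterjee (2026) compute piecewise constant controls that are feasible in continuous time. The estimate does not cover trajectories that satisfy the state constraint only at the nodes.

As an application, consider landing with $\ddot y=u+w_0$, constant $w_0$, and free final time. Let the position $y$ be confined to any closed convex set, such as a glide slope cone. Then $\mathcal T_1$ is the space of velocities and $\mathcal T_2$ is the whole state space. The bound holds with $N=2$, regardless of the set of times at which the constraint is active.

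The landing example of Harris and Açıkmeşe (2014) has a time-varying disturbance. It satisfies Criterion 1(ii) with $\theta<0$ and $\xi=0$, and again $N=2$. Their rendezvous example has $\nu=4$ and is not simple, so Theorem 2 gives $N=8$.

## 7. Example 1: minimum time on a subspace

This example proves Theorem 3(a). Choose $F$ such that $A_F=A+BF$ leaves $\mathcal X$ invariant. By induction in (1),
$$\mathcal T_k\cap\mathcal X=\sum_{i<k}A_F^i(\mathcal X\cap\operatorname{im}B).$$
Let $w\in\mathcal X$ be a unit vector orthogonal to $\mathcal T_{\nu-1}\cap\mathcal X$, or to all these spaces if $\nu=\infty$. Take $x_0=0$.

Along any arc, $v=u-Fx$ satisfies $Bv\in\mathcal X$. Therefore
$$\frac{d}{dt}(w\cdot x)=1+w\cdot A_Fx,\qquad w\cdot x(t)=\int_0^tw\cdot e^{A_F(t-\tau)}\big(w+Bv(\tau)\big)\,d\tau.\tag{11}$$
The part of the integrand containing $v$ is $O((t-\tau)^{\nu-1})$. It vanishes if $\nu=\infty$.

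Choose $t_1\in(0,R]$ so that all arcs from the origin satisfy $|A_Fx|\le1/2$ and $|Fx|\le\rho_1/2$ up to time $t_1$. Every such arc can be continued to time $t_1$ with the feedback $u=Fx$. During this time, $w\cdot x$ increases at a rate between $1/2$ and $3/2$. Take the terminal constraint $w\cdot x(t_f)=t_1/4$. Then $t_1/6\le J^*\le t_1/2$.

If $\nu=\infty$, Eq. (11) shows that all arcs first reach the target at the same time. The feedback $u=Fx$ is then optimal for P1 and infeasible for P0.

If $\nu<\infty$, take a small $s>0$ and a feasible arc with $t_f\le J^*+s^\nu$. Switch to $u=Fx$ at time $t_f-s$. By (11), this changes $w\cdot x(t_f)$ by $O(s^\nu)$. The new arc therefore reaches the target at time $t_f+O(s^\nu)$. It has $J-J^*=O(s^\nu)$, while $|u|\le\rho_1/2$ for a time of at least $s/2$. Letting $s\to0$ contradicts (3) for every $N<\nu$. □

## 8. Example 2: minimum time with an exponential loss

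This example proves Theorem 3(b). Let $\nu\ge4$, let $\kappa$ be the maximum norm, and let $\rho_1=\rho_2=1$. The states are $x_1,\dots,x_\nu,\zeta_1,\dots,\zeta_{\nu-2}$, and the controls are $u_0,\dots,u_{\nu-2},v$. The dynamics are
$$\begin{aligned}
&\dot x_1=u_0,\qquad\dot x_{k+1}=x_k\quad(1\le k\le\nu-3),\\
&\dot x_{\nu-1}=x_{\nu-2}+\sum_k\zeta_k,\qquad\dot x_\nu=x_{\nu-1}+v-3,\\
&\dot\zeta_k=2+u_k+x_k\quad(1\le k\le\nu-2).
\end{aligned}$$
The constraint set is
$$\mathcal Z=\Big\{v\ge\sum_k\varphi_k(\zeta_k)\Big\},$$
where the convex, non-affine functions $\varphi_k$ are constructed below. Its lineality space is $\{\zeta=0,\ v=0\}$. Hence $\mathcal T_j$, for $1\le j\le\nu$, is spanned by the $\zeta$ directions and the directions $x_1,\dots,x_j$. The index is $\nu$.

*Auxiliary functions.* Let $s=5^{-i}$ with $i$ large. On $[0,s]$ put $p_\nu=1$ and $p_{\nu-1}=-(s+t)$. For $k=\nu-2,\dots,1$, define
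$$\dot p_k=-p_{k+1}+y_k,\qquad p_k(s)=0.$$
Take $y_{\nu-2}=y_{\nu-3}=0$, so that $|p_{\nu-3}|\le2s^3$.

To define the other $y_k$, fix a smooth $\chi\ge0$ with integral one, supported in a subinterval of $(0,1)$ of length $1/(2\nu)$. Suppose that $|p_{k+1}|\le\delta$, where $\delta$ is a constant times $s^a$ and $a\ge3$. For small $s$, the interval $[0,s]$ can be divided into equal cells of length $h$ with
$$h_0\le h\le2h_0,\qquad h_0=(\delta\max|\ddot\chi|)^{1/2}.$$
On the cell starting at $t_j$, let $y_k$ be $\chi((t-t_j)/h)$ times the mean of $p_{k+1}$ over that cell. Then $|\ddot y_k|\le1$, and $p_k$ vanishes at the ends of every cell. Hence $|p_k|\le2\delta h\lesssim s^{3a/2}$. Iteration gives
$$|p_1|\lesssim s^{2(3/2)^{\nu-3}}.\tag{12}$$
All the $y_k$ vanish near $0$ and $s$, and they vanish simultaneously on a set of measure at least $s/2$.

*The constraint.* Put
$$\zeta_k^*(t)=s+\int_0^t(2+\operatorname{sign}y_k),$$
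with $\operatorname{sign}0=0$. This function increases strictly and takes values in $[s,4s]$. The function $s+t+\dot y_k(t)$ is nondecreasing and takes values in $[s,2s]$. Successive values of $s$ differ by a factor of five. There is consequently one nondecreasing function $\psi_k$ on $\mathbb R$, zero on $(-\infty,0]$, such that
$$\psi_k(\zeta_k^*(t))=s+t+\dot y_k(t)$$
for all the values of $s$ at once. Define $\varphi_k(\zeta)=\int_0^\zeta\psi_k$. The set $\mathcal Z$ is now fixed and does not depend on $s$.

*The reference arc.* Start from $x=0$ and $\zeta_k=s$, and apply
$$u_0=0,\qquad u_k=\operatorname{sign}y_k,\qquad v=\sum_k\varphi_k(\zeta_k^*)=O(s^2).$$
Then $x_1=\dots=x_{\nu-2}=0$ and $\zeta_k=\zeta_k^*$. Let the target be the state reached at time $s$. The reference arc is feasible for P1 with $J=s$ and $|S_{1/2}|\ge s/2$.

*Near optimality.* Let $\Delta$ denote the difference between any arc on $[0,s]$ with the same initial state and the reference arc. Put
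$$\Phi=\sum_{k\le\nu}p_k\Delta x_k-\sum_{k\le\nu-2}y_k\Delta\zeta_k.$$
Direct differentiation gives
$$\dot\Phi=p_1\Delta u_0+\Big[\Delta v-\sum_k(s+t+\dot y_k)\Delta\zeta_k\Big]-\sum_ky_k\Delta u_k.$$
The bracket is nonnegative because $\psi_k(\zeta_k^*)$ is a subgradient of $\varphi_k$ at $\zeta_k^*$. Also $-y_k\Delta u_k=|y_k|-y_ku_k\ge0$. Since $\Phi(0)=0$,
$$\Delta(x_\nu-2sx_{\nu-1})(s)=\Phi(s)\ge-\int_0^s|p_1|.\tag{13}$$

Suppose that an arc reaches the target at a time $t_f<s$. Extend it to time $s$ with $v=1$ and all other controls zero. The extension is admissible because all states are $O(s)$. Along it, $x_\nu-2sx_{\nu-1}$ has derivative $-2+O(s)\le-1$. The left side of (13) is thus at most $-(s-t_f)$. By (12),
$$J-J^*\le\int_0^s|p_1|\lesssim s^{1+2(3/2)^{\nu-3}}.$$
Since $|S_{1/2}|\ge s/2$, letting $s\to0$ proves Theorem 3(b). □

## 9. Summary and conclusions

Under Criterion 1, lossless convexification for state constrained linear systems has been strengthened to a Hölder error bound for all feasible relaxed solutions with bounded horizon. The exponent is computed from the strong controllability index. For a pure constraint to a controlled invariant subspace with $\nu\ge2$, the best exponent valid for all boundary conditions and constant inputs $w$ is exactly $1/\nu$. For general convex constraints and $\nu\ge4$, the smallest $N$ valid for all systems, uniformly in the boundary conditions, lies between $1+2(3/2)^{\nu-3}$ and $2^{\nu-1}$. Its exact value for $\nu\ge3$ is not determined here.
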